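# A DIRECT PROOF OF A MINIMAX INEQUALITY IN G-CONVEX SPACES

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Balaj's three-function minimax inequality for transfer semicontinuous functions on two G-convex spaces, at least one of which is compact. Two open covers are turned into two labelled polytopes, and one parity count on their product gives the inequality. No fixed point theorem, KKM theorem, continuous selection or triangulation is used.

## 1. INTRODUCTION AND PRELIMINARIES

Fan [3] extended Sion's minimax theorem to two functions. His inequality was carried over to three functions by Granas and Liu [4] and to G-convex spaces by Park [10]. Balaj [1, Theorem 5] united these extensions in the following result, whose terms are defined at the end of this section.

**THEOREM 1.** *Let $(X,D_1;\Gamma_1)$ and $(Y,D_2;\Gamma_2)$ be compact G-convex spaces. Assume that $f:D_1\times Y\to\overline{\mathbb R}$, $g:X\times Y\to\overline{\mathbb R}$ and $h:X\times D_2\to\overline{\mathbb R}$ satisfy:*

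(i) *$g$ is G-$f$-quasiconcave on $X$;*

(ii) *$g$ is G-$h$-quasiconvex on $Y$;*

(iii) *$f$ is transfer lower semicontinuous on $Y$;*

(iv) *$h$ is transfer upper semicontinuous on $X$.*

*Then*
$$\inf_{y\in Y}\sup_{u\in D_1}f(u,y)\leqslant\sup_{x\in X}\inf_{v\in D_2}h(x,v).\tag{1}$$

The proof in [1] quotes a continuous selection theorem, the G-KKM property of continuous functions and a lemma on closures of level sets. The shortest earlier arguments we know for results of this kind apply either Brouwer's theorem to a map built from partitions of unity, as in Browder [2], or a KKM-type theorem on a product space, as in Fan [3] and Park [10, 11]. They leave the main difficulty in the quoted theorem, for Brouwer's theorem is itself a special case of Theorem 1 (see Remark 2). Komiya's elementary proof [6] concerns Sion's theorem for one function.

Here we prove Theorem 1 using only compactness, linear independence and the fact that a segment has two ends. We cut small caps from the positive part of a ball, obtaining a polytope whose new faces are subordinate to a given open cover. We do this once for $X$ and once for $Y$, and then count certain vertices of the product.

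The count is that of Lemke and Howson [7] for bimatrix games, in the labelled form due to Shapley [15]; see Savani and von Stengel [13, Section 2]. The closest earlier use of it that we know is by McLennan and Tourky [9], who derive Kakutani's theorem from a sequence of bimatrix games. What we add is the cap construction and its use to reach (1) from a single polytope, with no approximation and no intermediate fixed point theorem. Remark 3 compares the proofs.

We now fix the terminology. For a nonempty finite set $I$, the space $\mathbb R^I$ has its Euclidean inner product and norm, with standard basis $(e_u)_{u\in I}$. Its nonnegative orthant is $\mathbb R^I_+$, and
$$\Delta_I=\Big\{s\in\mathbb R^I_+:\sum_{u\in I}s_u=1\Big\},\qquad \operatorname{supp}s=\{u\in I:s_u\neq0\}.$$

A *G-convex space* $(X,D;\Gamma)$ is given by a topological space $X$, a nonempty set $D$ and, for every nonempty finite $I\subset D$, a set $\Gamma(I)\subset X$. For each such $I$ there must be a continuous map $\Phi_I:\Delta_I\to X$ with $\Phi_I(s)\in\Gamma(A)$ whenever $\operatorname{supp}s\subset A\subset I$. We extend $\Phi_I$ to $\mathbb R^I_+\setminus\{0\}$ by $\Phi_I(s)=\Phi_I(s/\sum_u s_u)$. The extension is continuous, is constant on rays and satisfies
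$$\Phi_I(s)\in\Gamma(\operatorname{supp}s).\tag{2}$$
We write $\Phi_I$ for the maps of $(X,D_1;\Gamma_1)$ and $\Psi_J$ for those of $(Y,D_2;\Gamma_2)$. No separation axiom is assumed.

Conditions (i) and (ii) mean that, for all nonempty finite $A\subset D_1$ and $B\subset D_2$,
$$g(x,y)\geqslant\min_{u\in A}f(u,y)\qquad(x\in\Gamma_1(A),\ y\in Y),$$
$$g(x,y)\leqslant\max_{v\in B}h(x,v)\qquad(x\in X,\ y\in\Gamma_2(B)).$$
Condition (iii) means that if $\lambda\in\mathbb R$ and $f(u,y)>\lambda$, then for some $u'\in D_1$ we have $f(u',\cdot)>\lambda$ on a neighbourhood of $y$. Condition (iv) means that if $\lambda\in\mathbb R$ and $h(x,v)<\lambda$, then for some $v'\in D_2$ we have $h(\cdot,v')<\lambda$ on a neighbourhood of $x$.

Finally, consider a finite system of non-strict linear inequalities in $\mathbb R^n$, $n\geqslant1$. An inequality is *active* at a solution if it holds there with equality. The system is *simple* if its solution set is bounded and, at each solution, the active inequalities have linearly independent coefficient vectors. A *vertex* of a simple system is a solution at which $n$ inequalities are active. These inequalities determine the vertex, so there are only finitely many vertices.

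## 2. MAIN RESULTS

We need two lemmas. The first is the Lemke–Howson count, which we prove in full.

**LEMMA 2.** *Let each inequality of a simple system in $\mathbb R^n$ carry one of $n$ labels. Call a vertex complete if its active inequalities carry all $n$ labels. Then the number of complete vertices is even.*

PROOF: Let $P$ be the solution set and let $E$ be a set of $n-1$ inequalities active at some vertex. Read as equations, they define a line $L$, and $L\cap P$ is a nonempty compact interval. A point of $L\cap P$ at which no further inequality is active is interior to this interval. At any other point of $L\cap P$ exactly one further inequality is active. Its linear form is not constant on $L$, by independence, so the interval extends from that point in exactly one direction. Thus $L\cap P$ has two distinct ends, and these are the only vertices at which $E$ is active.

Fix a label $o$. We count the pairs $(z,E)$ in which $z$ is a vertex and $E$ is a set of $n-1$ inequalities, active at $z$, that carry all the labels other than $o$. By the first paragraph, the number of pairs is even. A complete vertex occurs in exactly one pair. If any other vertex occurs, its active inequalities miss $o$ and repeat exactly one label, so it occurs in exactly two pairs. The assertion follows. ∎

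The second lemma turns an open cover into a simple system.

**LEMMA 3.** *Let $I$ be a nonempty finite set, let $\{U_v\}_{v\in D}$ be an open cover of a topological space $X$, and let $\varphi:\mathbb R^I_+\setminus\{0\}\to X$ be continuous and constant on rays. Then there are a simple system in $\mathbb R^I$,*
$$s_u\geqslant0\quad(u\in I),\qquad\langle a_k,s\rangle\leqslant b_k\quad(1\leqslant k\leqslant m),\tag{3}$$
*with $m\geqslant1$ and all $b_k>0$, and elements $v_1,\dots,v_m\in D$, such that $\varphi(s)\in U_{v_k}$ for every solution $s$ with $\langle a_k,s\rangle=b_k$.*

PROOF: Put $S=\{s\in\mathbb R^I_+:\|s\|=1\}$. For $p\in S$ and $r>1$, the cap
$$\{s\in S:\langle rp,s\rangle>1\}=\{s\in S:\|s-p\|^2<2-2/r\}$$
is an open neighbourhood of $p$ in $S$. If $r$ is close to $1$, then $\varphi$ maps it into some $U_v$. Hence the compact set $S$ is covered by finitely many caps
$$C_k=\{s\in S:\langle a_k,s\rangle>1\}\quad\text{with}\quad\varphi(C_k)\subset U_{v_k}\qquad(1\leqslant k\leqslant m),$$
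and $\mu=\min_{s\in S}\max_k\langle a_k,s\rangle$ is greater than $1$.

Take any $b\in(1,\mu)^m$. Every solution $s$ of (3) satisfies $\mu\|s\|\leqslant\max_k\langle a_k,s\rangle<\mu$, so $\|s\|<1$. If also $\langle a_k,s\rangle=b_k$, then $s\neq0$ and $s/\|s\|\in C_k$, whence $\varphi(s)\in U_{v_k}$.

It remains to choose $b$ so that the independence condition holds. For each set of inequalities in (3) with dependent coefficient vectors, fix a nontrivial relation $\sum\alpha_ka_k+\sum\beta_ue_u=0$ among those vectors. Some $\alpha_k$ is nonzero, because the $e_u$ are independent. The inequalities in this set can be simultaneously active only if $\sum\alpha_kb_k=0$. So it suffices to choose $b$ in the open cube $(1,\mu)^m$ outside finitely many hyperplanes. ∎

We call $\langle a_k,s\rangle\leqslant b_k$ a *cut* and give it the label $v_k$. The inequality $s_u\geqslant0$ receives the label $u$.

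We can now prove Theorem 1. The argument uses the compactness of only one space.

**THEOREM 4.** *Let $(X,D_1;\Gamma_1)$ and $(Y,D_2;\Gamma_2)$ be G-convex spaces, at least one of which is compact. If $f,g,h$ satisfy conditions* (i)–(iv) *of Theorem 1, then* (1) *holds.*

PROOF: Interchanging the spaces and replacing $(f,g,h)$ by $(-h,-g,-f)$, with the arguments transposed, preserves both the hypotheses and the conclusion. So we may assume that $Y$ is compact. We may also regard $D_1$ and $D_2$ as disjoint.

Suppose that (1) fails, and choose a real $\lambda$ strictly between its two sides. By (iii) and (iv), the sets
$$V_u=\operatorname{int}\{y\in Y:f(u,y)>\lambda\}\quad(u\in D_1),\qquad U_v=\operatorname{int}\{x\in X:h(x,v)<\lambda\}\quad(v\in D_2)$$
cover $Y$ and $X$, respectively. Choose a nonempty finite $I\subset D_1$ such that $\{V_u\}_{u\in I}$ covers $Y$.

Lemma 3, applied to $\Phi_I$ and $\{U_v\}_{v\in D_2}$, gives a system in $s\in\mathbb R^I$. Let $J\subset D_2$ be the nonempty finite set of labels of its cuts. Applied to $\Psi_J$ and $\{V_u\}_{u\in I}$, the same lemma gives a second system, in $t\in\mathbb R^J$, whose cuts have labels in $I$.

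The two systems have no variable in common, so together they form a simple system in $\mathbb R^I\times\mathbb R^J$, labelled by the $|I|+|J|$ elements of $I\cup J$. The origin is a complete vertex. By Lemma 2 there is a complete vertex $(s,t)\neq(0,0)$. Put $A=\operatorname{supp}s$ and $B=\operatorname{supp}t$.

If $u\in A$, the inequality $s_u\geqslant0$ is not active, so the label $u$ is carried by an active cut of the second system. Likewise, each $v\in B$ is carried by an active cut of the first. By Lemma 3,
$$u\in A\ \Longrightarrow\ t\neq0\text{ and }\Psi_J(t)\in V_u,$$
$$v\in B\ \Longrightarrow\ s\neq0\text{ and }\Phi_I(s)\in U_v.$$
At least one of $A$ and $B$ is nonempty, and hence both are. By (2), $x=\Phi_I(s)$ lies in $\Gamma_1(A)$ and $y=\Psi_J(t)$ lies in $\Gamma_2(B)$. Now (i) and (ii) give
$$\lambda<\min_{u\in A}f(u,y)\leqslant g(x,y)\leqslant\max_{v\in B}h(x,v)<\lambda,$$
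a contradiction. ∎

REMARK 1. Let $X=D_1$ be a nonempty compact convex subset of a topological vector space, with $\Gamma_1(A)=\operatorname{co}A$ and $\Phi_I(s)=\sum_{u\in I}s_uu$ on $\Delta_I$. Theorem 4 then gives Balaj's second minimax theorem [1, Theorem 7], without its assumption that $Y$ is paracompact. We do not claim the sufficiency of one compact space as a new phenomenon; for Fan's inequality it goes back to Liu [8].

REMARK 2. It is well known that inequalities of Fan's type contain Brouwer's theorem. Let $C\subset\mathbb R^n$ be nonempty, compact and convex, and let $T:C\to C$ be continuous. Take $X=Y=D_1=D_2=C$ with the usual convex hulls, and put
$$f(x,y)=g(x,y)=\|y-Ty\|-\|x-Ty\|,\qquad h(x,y)=\|x-y\|.$$
These functions are continuous, $f$ is concave in $x$, $h$ is convex in $y$, and $g\leqslant h$. So (i)–(iv) hold, and (1) reads $\min_{y\in C}\|y-Ty\|\leqslant0$. Thus any proof of Theorem 1 from first principles also proves Brouwer's theorem.

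REMARK 3. If Brouwer's theorem or the KKM theorem is granted, the earlier arguments mentioned in Section 1 are short. In view of Remark 2, we compare complete proofs. The usual one, through Sperner's lemma and [5], requires:

(a) triangulations of arbitrarily small mesh, with the incidence properties of their faces;

(b) a parity count inside an induction on the dimension;

(c) a passage from small simplices to a common point or a fixed point;

(d) a deduction of (1), by partitions of unity or by a KKM argument on a product space.

In the present proof, Lemma 3 replaces (a) by one finite subcover and one generic choice of constants, and the incidence property becomes the fact that a segment has two ends. The count in (b) is made once, without induction, because the origin is already a complete vertex. Step (c) disappears, and (d) reduces to reading the labels at a second complete vertex.

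Triangulations are also avoided in the fixed point proofs of Scarf [14], McLennan and Tourky [9], and Petri and Voorneveld [12]. Those proofs pass to a limit through a sequence of finite problems, and to reach (1) they must still be followed by (d).

## REFERENCES

[1] M. Balaj, 'Minimax inequalities in G-convex spaces', *Bull. Austral. Math. Soc.* **71** (2005), 367–376.

[2] F.E. Browder, 'The fixed point theory of multi-valued mappings in topological vector spaces', *Math. Ann.* **177** (1968), 283–301.

[3] K. Fan, 'Sur un théorème minimax', *C. R. Acad. Sci. Paris* **259** (1964), 3925–3928.

[4] A. Granas and F.-C. Liu, 'Coincidences for set-valued maps and minimax inequalities', *J. Math. Pures Appl.* **65** (1986), 119–148.

[5] B. Knaster, C. Kuratowski and S. Mazurkiewicz, 'Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe', *Fund. Math.* **14** (1929), 132–137.

[6] H. Komiya, 'Elementary proof for Sion's minimax theorem', *Kodai Math. J.* **11** (1988), 5–7.

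[7] C.E. Lemke and J.T. Howson, Jr., 'Equilibrium points of bimatrix games', *J. Soc. Indust. Appl. Math.* **12** (1964), 413–423.

[8] F.-C. Liu, 'A note on the von Neumann-Sion minimax principle', *Bull. Inst. Math. Acad. Sinica* **6** (1978), 517–524.

[9] A. McLennan and R. Tourky, 'From imitation games to Kakutani', (preprint, 2005).

[10] S. Park, 'Elements of the KKM theory for generalized convex spaces', *Korean J. Comput. Appl. Math.* **7** (2000), 1–28.

[11] S. Park, 'Generalizations of the Nash equilibrium theorem in the KKM theory', *Fixed Point Theory Appl.* (2010), Article ID 234706.

[12] H. Petri and M. Voorneveld, 'No bullying! A playful proof of Brouwer's fixed-point theorem', arXiv:1807.10906 (2018).

[13] R. Savani and B. von Stengel, 'Unit vector games', *Int. J. Econ. Theory* **12** (2016), 7–27.

[14] H. Scarf, 'The approximation of fixed points of a continuous mapping', *SIAM J. Appl. Math.* **15** (1967), 1328–1343.

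[15] L.S. Shapley, 'A note on the Lemke-Howson algorithm', *Math. Programming Stud.* **1** (1974), 175–189.
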